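\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{txfonts}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\F}{\mathbf{F}_2}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\allowdisplaybreaks

\title{Linear Secure Multiplex Coding with Many Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secure multiplex coding of $\Theta(n)$ independent uniform $m$-bit messages by a binary linear encoder of length $n$, when the eavesdropper has a symmetric channel. Every collection of a fraction $\tau$ of the messages is to be hidden, and the remaining messages are assumed to have rate above the eavesdropper's capacity. With $o(n)$ dummy random bits, strong secrecy is possible if and only if $\tau<1-2^{-m}$ or the number of dummy bits grows faster than $\log n$. For all but countably many such $\tau$ we determine the exact limit of the least unnormalized leakage, both with no dummy bits and with any number of them from one to $\log_2 n-\omega(1)$.
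\end{abstract}
\begin{IEEEkeywords}
secure multiplex coding, linear code, strong secrecy, Plotkin bound
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
A code for the wiretap channel \cite{wyner75,csiszar78} lets Alice send a message to Bob and hide it from Eve by mixing it with dummy random bits. The secure multiplex coding of Kobayashi, Yamamoto and Ogawa \cite{kyo} does without those bits: Alice sends $T$ independent messages $S_1,\ldots,S_T$, which mask one another. Matsumoto and Hayashi \cite{mh} bounded the leakage of every collection $S_\cI=(S_i:i\in\cI)$. They placed a random bijection in front of a channel encoder, and showed that it may be drawn either from all permutations or, more cheaply, from the linear bijections. Dependent messages and practical channel encoders were treated in \cite{hm}.

The capacity theorems of these papers keep $T$ fixed, and the choice of one bijection that serves all collections costs a factor $2^{T+1}$ in \cite{mh}. If the messages are the bits or the bytes of a file, then $T$ is proportional to the code length $n$, and this factor can exceed the exponentially small bound that it multiplies. Unstructured codes are not affected (Remark \ref{rem:nonlinear}). For a linear bijection followed by a linear channel encoder, three questions arise. (1) Can the messages still replace the dummy bits? (2) If not, how much must leak? (3) How many dummy bits restore secrecy?

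We answer these questions for a binary input and a symmetric channel to Eve, without a common message. Let the messages be uniform, with $m$ bits each and total rate $R$, and let $C>0$ be Eve's capacity. The leakage is the largest mutual information between Eve's signal and a collection of at most $\tau T$ messages, where $\tau<1-C/R$. The answer to (1) is yes exactly when $\tau<1-2^{-m}$. Beyond this point the least leakage is bounded but does not vanish. For all but countably many $\tau$ we find its limit. Without dummy bits the limit is given by a variational formula. With one dummy bit it is an explicit staircase in $\tau$, and $\log_2n-\omega(1)$ dummy bits are no better than one. The leakage can be made to vanish exactly when the number of dummy bits is $\omega(\log n)$.

For example, let $m=1$ and $\tau=0.7$, let Alice send at full rate over a noiseless channel to Bob, and let Eve see each bit with probability $0.1$. The limits of the leakage, in bits, are as follows.
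\begin{center}
\begin{tabular}{ll}
uniformly random linear code, no dummy bit & $0.1$\\
best linear code, no dummy bit & $0.029$\\
best linear code, from $1$ to $0.99\log_2n$ dummy bits & $0.01$\\
best linear code, from $1.01\log_2n$ to $1.99\log_2n$ dummy bits & $0.0001$\\
best nonlinear code, no dummy bit & $0$
\end{tabular}
\end{center}

Hiding every collection of a given size was called symbol secrecy by Calmon et al.\ \cite{calmon}, who attained it with MDS codes when Eve sees a syndrome. That construction needs a growing alphabet. The closest work in method is that of Ruzomberka et al.\ \cite{ruz}. They applied the Plotkin bound on an information set to show that linear codes lose rate when Eve chooses which coordinates to read. For a nonlinear ensemble, they used moments of large constant order to afford a union bound over exponentially many events. We use both ideas. Here Eve's channel is memoryless, the Plotkin bound acts on the message indices, and the limit of the unnormalized leakage is found exactly. Fourier analysis of the channel output of a linear code is standard; see \cite{pb}. Biased random matrices were used for a related counting problem on binary all-or-nothing transforms \cite{des,zzwg}. We know of no earlier answer to (1)--(3).

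Section \ref{sec2} fixes the model and relates the leakage to sets of parities. Section \ref{sec3} states and proves the coding theorems. Section \ref{sec4} evaluates the variational formula, and Section \ref{sec5} lists what remains open.

\section{Preliminary}\label{sec2}
\subsection{Linear multiplex codes}
Logarithms are natural unless a base is shown. The Hamming weight of $v$ is $|v|$, and we write $Gv$ for $Gv^{\mathsf T}$. The channels $P_{Y|X}$ to Bob and $P_{Z|X}$ to Eve are memoryless, with input alphabet $\F$ and finite output alphabets. Eve's channel is \emph{symmetric}: there is an involution $\sigma$ with $P_{Z|X}(z|1)=P_{Z|X}(\sigma z|0)$. For uniform $X$ put
\[
C=I(X;Z),\qquad C_B=I(X;Y),\qquad
\beta(z)=\E[(-1)^X\mid Z=z],\qquad \lambda=\E[\beta(Z)^2].
\]
Throughout the paper we fix an integer $m\geq1$ and a rate $R$ with $0<C<R\leq C_B$, and we put
\[
Q=2^m,\qquad \tau^*=1-C/R.
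\]
Since $0<C<\log2$, we have $0<\lambda<1$.

\begin{definition}
A \emph{linear multiplex code} of length $n$ with $T$ messages and $r\geq0$ dummy bits transmits
\[
X^n=x_0+KG_0+\sum_{i=1}^T S_iG_i .
\]
Here $S_1,\ldots,S_T\in\F^m$ and $K\in\F^r$ are independent and uniform. The vector $x_0$, the $r\times n$ matrix $G_0$ and the $m\times n$ matrices $G_1,\ldots,G_T$ are fixed and public. For $0<\tau<1$ the \emph{leakage} of the code is
\[
L_n(\tau)=\max_{\cI\subseteq\{1,\ldots,T\},\ |\cI|\leq\tau T} I(S_\cI;Z^n).
\]
A \emph{code sequence} is a sequence of such codes for which $(T\log Q)/n\to R$ and Bob recovers $(S_1,\ldots,S_T)$ with error probability tending to zero. For given $r=r_n$, we say that the \emph{optimal leakage is} $a$ if every code sequence has $\liminf L_n(\tau)\geq a$ and some code sequence has $L_n(\tau)\to a$.
\end{definition}

The matrix $G_0$ may have zero rows, so extra dummy bits never hurt.

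\subsection{Leakage of a set of parities}
\begin{definition}
For a subspace $U\subseteq\F^\ell$ put
\[
D(U)=I\bigl((u\cdot X^\ell)_{u\in U};Z^\ell\bigr),
\]
where $X^\ell$ is uniform on $\F^\ell$. Let $\Gamma_w$ be the value of $D$ on the span of one vector of weight $w$. Let $E_j\subseteq\F^{j+1}$ be the $j$-dimensional space of vectors of even weight. Let $C_j$ be the mutual information between a uniform bit and the outputs of $j$ independent transmissions of that bit to Eve, and put
\[
\Delta_j=(j+1)C-C_{j+1}.
\]
\end{definition}

The function $D$ is monotone under inclusion. It is unchanged by permuting coordinates or appending zero coordinates. Revealing one input bit shows that $\Gamma_{w+1}\leq\Gamma_w$ for $w\geq1$.

\begin{lemma}\label{lem:extremal}
We have $D(E_j)=\Delta_j$. If $\dim U\leq j$ then $D(U)\leq jC$. If in addition $U$ has no vector of weight one, then $D(U)\leq\Delta_j$.
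\end{lemma}

\noindent\emph{Proof.}
The parities in $E_j$ determine $X^{j+1}$ up to complementation. By symmetry, the output then carries information $C_{j+1}$ about the remaining bit. The chain rule gives $(j+1)C=D(E_j)+C_{j+1}$. In particular $\Delta_j$ is nondecreasing, so we may assume $\dim U=j$.

After a permutation of coordinates, $U$ has a basis with parities $A_i=X_i+\varphi_i(X')$, $1\leq i\leq j$, where $X'=(X_{j+1},\ldots,X_\ell)$ and $\varphi_i$ is linear. The vector $A=(A_1,\ldots,A_j)$ is uniform and independent of $X'$. Hence $D(U)\leq I(A;Z^\ell|X')=jC$, and
\begin{equation}
D(U)=\sum_{i=1}^j I(A_i;Z^\ell,A_1,\ldots,A_{i-1}).\label{eq:chain}
\end{equation}
For $U=E_j$ every $\varphi_i$ is the same input bit, which we call $X_0$, and the $i$-th term is
\[
a_i=I(X_i+X_0;\,Z_0,\ldots,Z_i,\,X_1+X_0,\ldots,X_{i-1}+X_0).
\]
Relabeling coordinates shows that $a_i$ is nondecreasing in $i$.

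Now let $U$ have no vector of weight one, and fix $i$. Then $\varphi_i\neq0$, and we call one of its variables $X_0$. Condition on all inputs other than $X_0,X_1,\ldots,X_i$. They are independent of $A_i$, so the $i$-th term of (\ref{eq:chain}) does not decrease. Up to known constants, $A_i$ becomes $X_i+X_0$, and each $A_h$ with $h<i$ becomes $X_h+X_0$ or $X_h$. In the second case $(X_h,Z_h)$ is independent of the other variables and can be dropped. Thus the term is at most $a_{i'}$ for some $i'\leq i$. Summing gives $D(U)\leq D(E_j)$.
\qed

We also need a Fourier description of $D$. On pairs $(x,z)$ of length $n$ define
\[
g(x,z)=\frac{P^n_{Z|X}(z|x)}{P_Z^n(z)}=\prod_{h=1}^n\bigl(1+(-1)^{x_h}\beta(z_h)\bigr).
\]
Expectations of functions of $(x,z)$ are taken with $x$ uniform and $z\sim P_Z^n$ independent of $x$. For such a function $f$ and a subspace $V\subseteq\F^n$, put
\[
\hat f(v,z)=\E_x[f(x,z)(-1)^{v\cdot x}],\qquad
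f_V(x,z)=\frac1{|V^\perp|}\sum_{y\in V^\perp}f(x+y,z)
=\sum_{v\in V}\hat f(v,z)(-1)^{v\cdot x}.
\]
Then $g_V(x,\cdot)$ is the density of Eve's output, relative to $P_Z^n$, when the input is uniform on $x+V^\perp$. Therefore
\begin{equation}
D(V)=\E[g_V\log g_V],\qquad \E_z[\hat g(v,z)^2]=\lambda^{|v|}.\label{eq:fourier}
\end{equation}

\begin{lemma}\label{lem:fourier}
For $w\geq1$ and subspaces $U\subseteq V\subseteq\F^n$,
\[
\Gamma_w\geq\frac{\lambda^w}2,\qquad
D(U)\leq\sum_{u\in U\setminus\{0\}}\lambda^{|u|},\qquad
D(V)-D(U)\leq n\,\E|g_V-g_U|.
\]
\end{lemma}

\noindent\emph{Proof.}
The first bound follows from (\ref{eq:fourier}) and $(1+s)\log(1+s)+(1-s)\log(1-s)\geq s^2$. The second follows from $s\log s\leq s^2-s$ and Parseval's identity. For the third, $g_U$ is the average of $g_V$ over cosets of $U^\perp$. Thus $g_V\leq2^ng_U$ and
\[
D(V)-D(U)=\E[g_V\log(g_V/g_U)-g_V+g_U].
\]
The function $s\log s-s+1$ is at most $1-s$ for $0\leq s\leq1$, and at most $(s-1)\log s$ for $s\geq1$. It is therefore at most $n|s-1|$ on $[0,2^n]$.
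\qed

\subsection{Parities determined by a collection of messages}
Let $G$ be the $mT\times n$ matrix obtained by stacking $G_1,\ldots,G_T$, and put
\[
V_\cI=\{v\in\F^n\mid G_0v=0\textrm{ and }G_iv=0\textrm{ for all }i\in\{1,\ldots,T\}\setminus\cI\}.
\]

\begin{lemma}\label{lem:sandwich}
We have $I(S_\cI;Z^n)\leq D(V_\cI)$. If a subspace $U\subseteq V_\cI$ is supported on a set $J$ of linearly independent columns of $G$, then $I(S_\cI;Z^n)\geq D(U)$.
\end{lemma}

\noindent\emph{Proof.}
Given $S_\cI$, the input is uniform on a coset of $V_\cI^\perp$. Translating the coset amounts to applying $\sigma$ to some output coordinates, which preserves $P_Z^n$. So the divergence of the conditional output distribution from $P_Z^n$ is the same for all cosets, and by (\ref{eq:fourier}) it equals $D(V_\cI)$. This divergence bounds the mutual information from above.

For the second claim, each $u\cdot X^n$ with $u\in U$ is a function of $S_\cI$, and the restriction of $X^n$ to $J$ is uniform. The data processing inequality gives the bound.
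\qed

\section{Optimal leakage of linear multiplex codes}\label{sec3}
\subsection{Coding theorems}
For $0<\tau<1$, let $c=c(\tau)$ be the largest integer $j\geq0$ with $Q^{-j}>1-\tau$. We call $\tau$ \emph{regular} if it is not of the form $1-Q^{-j}$.

\begin{definition}\label{def:lambda}
For a distribution $\mu$ on $\F^m$ and a subspace $U\subseteq\F^\ell$, let $\pi_\mu(U)$ be the probability that an $m\times\ell$ matrix with independent columns of distribution $\mu$ vanishes on $U$. For a probability measure $\nu$ on the simplex of such $\mu$, put $\pi_\nu(U)=\int\pi_\mu(U)\,d\nu(\mu)$. Define
\[
\Lambda(\tau)=\inf_\nu\ \sup\{D(U)\mid \pi_\nu(U)>1-\tau\},
\]
where $U$ ranges over subspaces of all finite lengths.
\end{definition}

Write $\|\mu\|=\max_a\mu(a)$. If a matrix vanishes on $U$, its columns in an information set of $U$ are determined by its other columns. Hence
\begin{equation}
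\pi_\mu(U)\leq\|\mu\|^{\dim U},\label{eq:pimax}
\end{equation}
with equality for uniform $\mu$. Taking uniform $\mu$ gives $\Lambda(\tau)\leq cC$ by Lemma \ref{lem:extremal}. Thus $\Lambda$ is finite and nondecreasing, and it equals its right limit $\Lambda(\tau+)$ for all but countably many $\tau$.

\begin{theorem}\label{th:exact}
Let $0<\tau<\tau^*$ be regular.
\begin{enumerate}
\item Let $r_n=0$. Every code sequence has $\liminf L_n(\tau)\geq\Lambda(\tau)$, and some code sequence has $\limsup L_n(\tau)\leq\Lambda(\tau+)$. So the optimal leakage is $\Lambda(\tau)$ wherever $\Lambda$ is continuous.
\item If $r_n\geq1$ and $\log_2n-r_n\to\infty$, the optimal leakage is
\[
\Delta_c=(c+1)C-C_{c+1}.
\]
\item Let $c\geq1$. Suppose that $r_n\geq1+(t-1)\lceil\log_2n\rceil$ and $t\log_2n-r_n\to\infty$ for a fixed integer $t\geq2$. Every code sequence has $\liminf L_n(\tau)\geq\Gamma_{2t}\geq\lambda^{2t}/2$, and some code sequence has $\limsup L_n(\tau)\leq(2^c-1)\lambda^{2t}$. If $c=1$, the optimal leakage is $\Gamma_{2t}$.
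\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:threshold}
Let $0<\tau<\tau^*$ and $r_n=o(n)$.
\begin{enumerate}
\item If $\tau<1-1/Q$, some code sequence without dummy bits has exponentially small $L_n(\tau)$.
\item If $\tau\geq1-1/Q$, a code sequence with $L_n(\tau)\to0$ exists if and only if $r_n/\log n\to\infty$. In that case the fastest possible decay is
\[
L_n(\tau)=\exp\left(-\Theta\left(\frac{r_n}{\log(n/r_n)}\right)\right).
\]
If moreover $r_n=n^{o(1)}$, it is $\lambda^{(2+o(1))r_n/\log_2n}$.
\end{enumerate}
\end{theorem}

The next two subsections prove both theorems.

\subsection{Converse part}
Fix a code sequence and put $k=mT=\Theta(n)$. For large $n$ the matrix $G$ has rank $k$, since otherwise Bob errs with probability at least $1/2$. Fix a set $J$ of $k$ linearly independent columns of $G$. The following lemma is Plotkin's averaging argument, applied to the message indices.

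\begin{lemma}\label{lem:plotkin}
Consider $N$ distinct vectors of $\F^n$ on which $G_0$ takes the same value. Let $j\geq1$ and suppose that $\alpha=Q^{-j}-\binom{j+1}2/N>0$. Then there are $j+1$ distinct vectors among them whose differences lie in one space $V_\cI$ with $T-|\cI|\geq\alpha T$.
\end{lemma}

\noindent\emph{Proof.}
Draw $j+1$ of the vectors independently and uniformly. Each $G_i$ with $i\geq1$ has at most $Q$ values, so by convexity it is constant on the sample with probability at least $Q^{-j}$. A repetition occurs with probability at most $\binom{j+1}2/N$. Count the indices $i\geq1$ for which $G_i$ is constant on the sample, and count zero if there is a repetition. The expected count is at least $\alpha T$. Take a sample with at least this count, and let $\cI$ consist of the uncounted indices.
\qed

\noindent\emph{Converse of Theorem \ref{th:exact}.}
For part 1, let $\mu_i$ be the empirical distribution of the columns of $G_i$ in $J$, and let $\nu_n$ be the empirical distribution of $\mu_1,\ldots,\mu_T$. Pass to a subsequence that attains $\liminf L_n(\tau)$ and on which $\nu_n$ converges weakly to some $\nu$. Fix $U\subseteq\F^\ell$ with $\pi_\nu(U)>1-\tau$. Since $\pi_\mu(U)$ is a polynomial in $\mu$, we have $\pi_{\nu_n}(U)\to\pi_\nu(U)$.

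Draw $\ell$ positions of $J$ independently and uniformly. The corresponding columns of $G_i$ form a matrix that vanishes on $U$ with probability $\pi_{\mu_i}(U)$. A position is repeated with probability at most $\ell^2/k$. As in Lemma \ref{lem:plotkin}, some copy of $U$ on distinct positions of $J$ is annihilated by at least $T(\pi_{\nu_n}(U)-\ell^2/k)$ of the $G_i$. This exceeds $(1-\tau)T$ for large $n$, and then $L_n(\tau)\geq D(U)$ by Lemma \ref{lem:sandwich}. The supremum over $U$ is at least $\Lambda(\tau)$.

For part 2, $G_0$ takes the same value on at least $k2^{-r_n}\to\infty$ unit vectors supported on $J$. The differences of $c+1$ unit vectors span a copy of $E_c$. If $c\geq1$, Lemmas \ref{lem:plotkin} and \ref{lem:sandwich} give $L_n(\tau)\geq\Delta_c$ for large $n$. If $c=0$, then $\Delta_c=0$.

For part 3, $G_0$ takes the same value on at least $\binom kt2^{-r_n}\to\infty$ vectors of weight $t$ supported on $J$. Apply Lemma \ref{lem:plotkin} with $j=1$. The resulting difference is nonzero and has weight at most $2t$, so $L_n(\tau)\geq\Gamma_{2t}$ for large $n$.
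\qed

\noindent\emph{Converse of Theorem \ref{th:threshold}.}
Let $\tau\geq1-1/Q$. If $j=1$ and $N>QT$ in Lemma \ref{lem:plotkin}, then $Q(T-|\cI|)>T-1$. Both sides are integers, so $|\cI|\leq(1-1/Q)T\leq\tau T$. Using vectors of weight $t$ as above, we obtain
\begin{equation}
\binom kt>QT2^{r_n}\quad\Longrightarrow\quad L_n(\tau)\geq\Gamma_{2t}\geq\lambda^{2t}/2.\label{eq:lower}
\end{equation}
If $r_n=O(\log n)$ along a subsequence, a constant $t$ satisfies the hypothesis there, so $L_n(\tau)\not\to0$.

Suppose that $r_n/\log n\to\infty$. For fixed $\epsilon>0$ take $t=\lceil(1+\epsilon)r_n/\log_2(n/r_n)\rceil$. For large $n$ we have $t\leq r_n$ and
\[
\binom kt\geq(k/r_n)^t\geq2^{(1+\epsilon-o(1))r_n}>QT2^{r_n}.
\]
Since $\epsilon$ is arbitrary, (\ref{eq:lower}) gives
\begin{equation}
L_n(\tau)\geq\lambda^{(2+o(1))r_n/\log_2(n/r_n)},\label{eq:lower2}
\end{equation}
which implies both lower bounds on the decay.
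\qed

\subsection{Direct part}
Fix $0<\tau<\tau^*$ and put
\[
T=\left\lfloor\frac{nR-n^{3/4}-r_n\log2}{\log Q}\right\rfloor .
\]
Draw $x_0$ uniformly. Draw $G_1,\ldots,G_T$ independently of $x_0$ and of each other as follows. Choose $\mu_i$ from a measure $\nu$, draw the columns of $G_i$ independently from $\mu_i$, and replace each column by a uniform one independently with probability $\eta$. We use two cases.
\begin{itemize}
\item The \emph{uniform ensemble} has $\eta=1$ and any fixed $G_0$ with $r_n=o(n)$ rows.
\item The \emph{biased ensemble} has $\eta=n^{-1/4}$, any fixed $\nu$, and $r_n=0$.
\end{itemize}
In both cases, given $\mu_i$, each column $y$ of $G_i$ satisfies
\begin{equation}
|\E(-1)^{a\cdot y}|\leq1-\eta\quad\textrm{for all }a\in\F^m\setminus\{0\}.\label{eq:bias}
\end{equation}
The next three lemmas hold for both ensembles. ``With high probability'' means with probability tending to one.

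\begin{lemma}\label{lem:reliable}
The ensemble average of Bob's error probability tends to zero.
\end{lemma}

\noindent\emph{Proof.}
Bob decodes the messages and $K$ by maximum likelihood, and we count ties as errors. Because of $x_0$, the word sent is uniform and independent of the $G_i$ and $\mu_i$. Put $\imath(x;y)=\log(P^n_{Y|X}(y|x)/P_Y^n(y))$ and $\theta=nR-n^{3/4}/2$. Since $R\leq C_B$, Chebyshev's inequality gives $\Pr[\imath(X^n;Y^n)<\theta]\to0$.

Consider a competing word $\tilde X^n$ whose messages differ from the true ones at $j\geq1$ indices. The difference $\tilde X^n-X^n$ is independent of $(X^n,Y^n)$. Given the $\mu_i$, its coordinates are independent and have bias at most $(1-\eta)^j$, by (\ref{eq:bias}).

If $\eta=1$ or $j>\sqrt n$, each value of the difference has probability at most $2^{-n}(1+e^{-n^{1/4}})^n\leq2\cdot2^{-n}$ for large $n$. Hence $\Pr[\imath(\tilde X^n;Y^n)\geq\theta]\leq2e^{-\theta}$. There are at most $e^{nR-n^{3/4}}$ competitors, so these contribute $o(1)$.

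In the biased ensemble there remain at most $(QT)^{\sqrt n}$ competitors with $j\leq\sqrt n$. Each coordinate of the difference is nonzero with probability at least $\eta/2$. Let $B<1$ be the Bhattacharyya parameter of Bob's channel. Each of these competitors causes an error with probability at most $(1-\eta(1-B)/2)^n=e^{-\Omega(n^{3/4})}$, so they also contribute $o(1)$.
\qed

By Markov's inequality, any event of high probability therefore contains codes that form a code sequence.

For $0<\gamma<1/2$, call $v$ \emph{short} if $|v|\leq\gamma n$. Let $U_\cI$ be the span of the short vectors in $V_\cI$. The main step is to show that $U_\cI$ accounts for the whole leakage, for all collections at once.

\begin{lemma}\label{lem:long}
For every $\gamma$ there is $b>0$ such that, with high probability,
\[
D(V_\cI)\leq D(U_\cI)+e^{-bn}\quad\textrm{for all }\cI\textrm{ with }|\cI|\leq\tau T.
\]
\end{lemma}

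\noindent\emph{Proof.}
Choose $\delta>0$ with $(1-\tau)R>C+2\delta$. Let $g'$ equal $g$ where $g\leq e^{n(C+\delta)}$, and zero elsewhere. The number $\epsilon_n=\E[g-g']$ is the probability that a sum of $n$ independent information densities of mean $C$ exceeds $n(C+\delta)$. It is exponentially small.

Put $W(v)=\E_z[\widehat{g'}(v,z)^2]$. We have $|\hat g(v,z)-\widehat{g'}(v,z)|\leq\E_x[g-g']\leq\E_xg=1$, so the mean square of this difference is at most $\epsilon_n$. With (\ref{eq:fourier}) and Parseval's identity we get
\begin{equation}
W(v)\leq2\lambda^{|v|}+2\epsilon_n,\qquad
\sum_vW(v)=\E[(g')^2]\leq e^{n(C+\delta)}.\label{eq:weights}
\end{equation}
Let $A_\cI$ be the sum of $W(v)$ over $v\in V_\cI$ with $|v|>\gamma n$. No vector of $V_\cI\setminus U_\cI$ is short, so $\E[(g'_{V_\cI}-g'_{U_\cI})^2]\leq A_\cI$. Lemma \ref{lem:fourier} gives
\begin{equation}
D(V_\cI)-D(U_\cI)\leq n\bigl(2\epsilon_n+\sqrt{A_\cI}\bigr).\label{eq:AI}
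\end{equation}

We bound the $p$-th moment of $A_\cI$ over the ensemble, for a fixed integer $p$. In a tuple $(v_1,\ldots,v_p)$, call $v_h$ \emph{free} if its Hamming distance from the span of $v_1,\ldots,v_{h-1}$ exceeds $\sqrt n$. Suppose that $f$ of the vectors are free, and let $F$ be their span. Every nontrivial combination of them has weight greater than $\sqrt n$, as is seen from its last term. In particular $\dim F=f$.

If $G_i$ has rows $\rho_1,\ldots,\rho_m$, the indicator that $G_i$ vanishes on $F$ is
\[
Q^{-f}\sum_{u_1,\ldots,u_m\in F}(-1)^{\rho_1\cdot u_1+\cdots+\rho_m\cdot u_m}.
\]
Unless all of $u_1,\ldots,u_m$ are zero, the summand involves more than $\sqrt n$ columns. By (\ref{eq:bias}) its expectation is then at most $(1-\eta)^{\sqrt n}\leq e^{-n^{1/4}}$. The $G_i$ are independent, so for large $n$
\[
\Pr[v_1,\ldots,v_p\in V_\cI]\leq
\left[Q^{-f}\bigl(1+Q^pe^{-n^{1/4}}\bigr)\right]^{T-|\cI|}
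\leq2e^{-fn(C+2\delta)}.
\]
Expand $A_\cI^p$, insert this bound, and sum over $v_p,v_{p-1},\ldots,v_1$ in that order. At each step the free choices contribute at most $e^{-n\delta}$, by (\ref{eq:weights}). There are at most $2^p(n+1)^{\sqrt n}$ other choices. Therefore
\[
\E A_\cI^p\leq2\left[e^{-n\delta}+2^p(n+1)^{\sqrt n}(2\lambda^{\gamma n}+2\epsilon_n)\right]^p\leq2e^{-2b_1np}.
\]
Here $b_1>0$ does not depend on $p$, and the bound holds for all $\cI$ once $n$ is large in terms of $p$. It follows that $\Pr[A_\cI>e^{-b_1n}]\leq2e^{-b_1np}$. Take $p>1/b_1$ and apply the union bound to the at most $2^n$ sets $\cI$. By (\ref{eq:AI}) the lemma follows.
\qed

Let $p_n(U)$ be the probability that $G_1$ vanishes on $U$.

\begin{lemma}\label{lem:short}
For every integer $j\geq1$ and $\epsilon>0$ there is $\gamma$ such that the following holds with high probability. If $U$ is spanned by at most $j$ short vectors, and $U\subseteq V_\cI$ for some $\cI$ with $|\cI|\leq\tau T$, then $p_n(U)\geq1-\tau-\epsilon$.
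\end{lemma}

\noindent\emph{Proof.}
The number of $i\geq1$ for which $G_i$ vanishes on $U$ is binomial with parameters $T$ and $p_n(U)$. If $p_n(U)<1-\tau-\epsilon$, it reaches $(1-\tau)T$ with probability at most $e^{-2\epsilon^2T}$, by Hoeffding's inequality. There are at most $e^{jnH(\gamma)}$ spaces $U$, where $H$ is the binary entropy function. Choose $\gamma$ with $jH(\gamma)<\epsilon^2R/\log Q$.
\qed

\begin{proposition}\label{prop:uniform}
Let $\tau<\tau^*$ be regular. There is $b>0$ such that in the uniform ensemble, with high probability,
\[
L_n(\tau)\leq\max\{D(U)\mid U\subseteq\ker G_0,\ \dim U\leq c\}+e^{-bn}.
\]
If $r_n=0$, then $L_n(\tau)\to cC$ in probability.
\end{proposition}

\noindent\emph{Proof.}
Here $p_n(U)=Q^{-\dim U}$. By regularity there is $\epsilon>0$ with $Q^{-c-1}<1-\tau-\epsilon$. Lemma \ref{lem:short} with $j=c+1$ shows that $\dim U_\cI\leq c$ whenever $|\cI|\leq\tau T$. Lemmas \ref{lem:sandwich} and \ref{lem:long} give the first claim.

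The maximum is at most $cC$ by Lemma \ref{lem:extremal}. Let $r_n=0$. With high probability the first $c$ columns of $G$ are linearly independent. Since $Q^{-c}>1-\tau$, with high probability at least $(1-\tau)T$ of the $G_i$ are zero in these columns. Then Lemma \ref{lem:sandwich} gives $L_n(\tau)\geq D(\F^c)=cC$.
\qed

We recall that for every $t\geq1$ there is a matrix with $n$ columns and $1+(t-1)\lceil\log_2n\rceil$ rows whose kernel has no nonzero vector of weight below $2t$. It is a parity check matrix of a shortened extended BCH code \cite{ms}.

\noindent\emph{Direct part of Theorem \ref{th:exact}.}
For part 2, let one row of $G_0$ be the all-one vector. Then $\ker G_0$ has no vector of weight one, and Proposition \ref{prop:uniform} and Lemma \ref{lem:extremal} give $L_n(\tau)\leq\Delta_c+e^{-bn}$.

For part 3, let $G_0$ contain the BCH matrix. The maximum in Proposition \ref{prop:uniform} is at most $(2^c-1)\lambda^{2t}$ by Lemma \ref{lem:fourier}. If $c=1$, it is at most $\Gamma_{2t}$.

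For part 1, take $\epsilon>0$ with $\tau'=\tau+2\epsilon<1$, and choose $\nu$ such that
\begin{equation}
\pi_\nu(U)>1-\tau'\quad\Longrightarrow\quad D(U)\leq\Lambda(\tau')+\epsilon.\label{eq:nu}
\end{equation}
If $\mu$ is a point mass, then $\pi_\mu(E_\ell)=1$ for all $\ell$. Also $D(E_\ell)\geq(\ell+1)C-\log2\to\infty$. So (\ref{eq:nu}) forces $\nu\{\|\mu\|=1\}\leq1-\tau'$. By dominated convergence there is $j$ with
\[
\int\|\mu\|^j\,d\nu(\mu)<1-\tau-\epsilon .
\]
Use the biased ensemble with this $\nu$, and take $\gamma$ from Lemma \ref{lem:short} for this $j$ and $\epsilon$. Assume the events of Lemmas \ref{lem:long} and \ref{lem:short}, and let $|\cI|\leq\tau T$. Mixing with the uniform distribution does not increase $\|\mu\|$. By (\ref{eq:pimax}), every $j$-dimensional $U$ has $p_n(U)<1-\tau-\epsilon$. Hence $\dim U_\cI<j$.

Let $U'\subseteq U_\cI$ be the span of the vectors in $V_\cI$ of weight at most $n^{1/8}$. It has a basis of fewer than $j$ such vectors, so its support has at most $jn^{1/8}$ positions. For a fixed set of that size, some column in the set is replaced with probability at most $jn^{1/8}\eta=jn^{-1/8}$. Therefore, for large $n$,
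\[
\pi_\nu(U')\geq p_n(U')-jn^{-1/8}\geq1-\tau-\epsilon-jn^{-1/8}>1-\tau',
\]
and (\ref{eq:nu}) applies to $U'$. Every vector of $U_\cI\setminus U'$ has weight above $n^{1/8}$. Lemma \ref{lem:fourier} and Parseval's identity give
\[
D(U_\cI)-D(U')\leq n\bigl(2^j\lambda^{n^{1/8}}\bigr)^{1/2}\to0 .
\]
These bounds are uniform in $\cI$. With Lemmas \ref{lem:sandwich}, \ref{lem:reliable} and \ref{lem:long}, they yield a code sequence with $\limsup L_n(\tau)\leq\Lambda(\tau+2\epsilon)+\epsilon$. A diagonal choice with $\epsilon\to0$ finishes the proof.
\qed

\noindent\emph{Direct part of Theorem \ref{th:threshold}.}
If $\tau<1-1/Q$, then $\tau$ is regular and $c=0$. Proposition \ref{prop:uniform} gives $L_n(\tau)\leq e^{-bn}$.

Otherwise suppose that $r_n/\log n\to\infty$. Increasing $\tau$ slightly, we may assume that it is regular. If the nonzero vectors of $\ker G_0$ have weight at least $w$, Proposition \ref{prop:uniform} and Lemma \ref{lem:fourier} give
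\begin{equation}
L_n(\tau)\leq2^c\lambda^w+e^{-bn}.\label{eq:upper}
\end{equation}
For $w=\lfloor r_n/(2\log_2(n/r_n))\rfloor$ we have $w\to\infty$ and $\sum_{i\leq w}\binom ni\leq(en/w)^w\leq2^{r_n}$ for large $n$. So such a $G_0$ exists by the Gilbert--Varshamov bound. When $r_n=n^{o(1)}$ we use instead the BCH matrix, which gives $w=(2+o(1))r_n/\log_2n$. In both cases $w=o(n)$, so the last term of (\ref{eq:upper}) is negligible.
\qed

\subsection{Coding at Bob's capacity}
The purpose of multiplex coding is to send at the full capacity of Bob's channel. At that rate the restriction $r_n=o(n)$ is no loss of generality.

\begin{corollary}\label{cor:exponent}
Suppose that Bob's channel is also symmetric, $R=C_B$, and $0<\tau<\tau^*$. Allow any number of dummy bits. A code sequence with exponentially small $L_n(\tau)$ exists if and only if $\tau<1-1/Q$.
\end{corollary}

\noindent\emph{Proof.}
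Sufficiency is part 1 of Theorem \ref{th:threshold}. For necessity, replace $G_0$ by a basis of its row space, which does not change the joint distribution of the messages and $X^n$. Write $S=(S_1,\ldots,S_T)$. Given $S$, some $r_n$ coordinates of $X^n$ are uniform, so $I(X^n;Y^n|S)\geq r_nC_B$. Since $C_B$ is Bob's capacity, Fano's inequality gives
\[
nC_B-o(n)\leq I(S;Y^n)=I(X^n;Y^n)-I(X^n;Y^n|S)\leq(n-r_n)C_B .
\]
Thus $r_n=o(n)$. Add zero rows so that $r_n\geq\sqrt n$. If $\tau\geq1-1/Q$, then (\ref{eq:lower2}) gives $L_n(\tau)\geq e^{-o(n)}$.
\qed

\begin{remark}\label{rem:nonlinear}
The obstruction is due to linearity. Cuff's soft-covering lemma \cite{cuff} applies to a codebook of independent uniform words with rate above $C$. It states that the divergence of the output distribution from $P_Z^n$ is exponentially small, except with doubly exponentially small probability. Assign an independent uniform word to each message tuple, and apply the lemma to the subcode for each value of each $S_\cI$ with $|\cI|=\lfloor\tau T\rfloor$. There are only exponentially many subcodes. So nonlinear codes without dummy bits have exponentially small leakage for every $\tau<\tau^*$.
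\end{remark}

\section{Evaluation of the leakage without dummy bits}\label{sec4}
We now solve the optimization of Definition \ref{def:lambda} on several intervals. The function $\Lambda$ is constant on each of them, so by Theorem \ref{th:exact} its value is the optimal leakage at every interior point below $\tau^*$.

\begin{proposition}\label{prop:closed}
For $0<\tau<1$ we have $\Delta_c\leq\Lambda(\tau)\leq cC$. If $m\geq2$ and $1-Q^{-j}<\tau\leq1-(Q-1)^{-j-1}$ for an integer $j\geq0$, then $\Lambda(\tau)=\Delta_j$. If $m=1$, then
\[
\Lambda(\tau)=\begin{cases}
0,&0<\tau\leq1/2,\\
\Delta_1,&1/2<\tau\leq2/3,\\
\min\{C,\Delta_2\},&2/3<\tau\leq5/7.
\end{cases}
\]
\end{proposition}

\noindent\emph{Proof.}
The bound $\Lambda(\tau)\leq cC$ was shown after (\ref{eq:pimax}). For every $\mu$ we have $\pi_\mu(E_c)=\sum_a\mu(a)^{c+1}\geq Q^{-c}>1-\tau$, so $\Lambda(\tau)\geq\Delta_c$.

Let $m\geq2$. In the stated range $c=j$. Take $\mu$ uniform on the nonzero vectors. If $U$ has a vector of weight one, then $\pi_\mu(U)=0$. If $\dim U>j$, then $\pi_\mu(U)\leq(Q-1)^{-j-1}\leq1-\tau$ by (\ref{eq:pimax}). Every other $U$ has $D(U)\leq\Delta_j$ by Lemma \ref{lem:extremal}.

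Let $m=1$. For $\tau\leq1/2$ we have $c=0$. In the other two ranges $c=1$. With $\xi=\mu(0)-\mu(1)$,
\[
\pi_\mu(U)=\frac1{|U|}\sum_{u\in U}\xi^{|u|}.
\]
Take $\mu(1)=\tau$. If $U$ has a vector of weight one, then $\pi_\mu(U)\leq1-\tau$. If it has none and $\dim U\geq j$, passing to a $j$-dimensional subspace gives
\[
\pi_\mu(U)\leq2^{-j}\bigl(1+(2^j-1)(2\tau-1)^2\bigr).
\]
The right side is at most $1-\tau$ for $j=2$ and $1/2<\tau\leq2/3$, and also for $j=3$ and $1/2<\tau\leq5/7$. Lemma \ref{lem:extremal} gives $\Lambda(\tau)\leq\Delta_1$ and $\Lambda(\tau)\leq\Delta_2$, respectively.

It remains to prove the lower bound for $\tau>2/3$. Fix $\nu$. If $\pi_\nu(\F)>1-\tau$, the supremum is at least $D(\F)=C$. Otherwise $\int\xi\,d\nu\leq1-2\tau<-1/3$, and
\[
\pi_\nu(E_2)=\frac14\left(1+3\int\xi^2\,d\nu\right)>\frac13>1-\tau .
\]
Then the supremum is at least $\Delta_2$.
\qed

\begin{remark}
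Without dummy bits, and conditioned on full rank, the uniform ensemble is a uniformly random linear bijection, as in \cite{mh}, followed by a random coset of a random linear code. Its leakage tends to $cC$ by Proposition \ref{prop:uniform}. Since $0<C<\log2$, a second look at a bit gives new information, so $C_2>C$ and $\Delta_c<cC$ for $c\geq1$. Thus the uniform choice is strictly suboptimal inside the intervals above on which $\Lambda=\Delta_c>0$.
\end{remark}

\begin{remark}
If Eve sees each bit with probability $s$ and an erasure otherwise, then in bits $C=s$, $\Delta_1=s^2$, $\Delta_2=3s^2-s^3$ and $\Gamma_4=s^4$. With $s=0.1$ these are the numbers in Section \ref{sec1}.
\end{remark}

\section{Conclusion}\label{sec5}
We considered binary linear encoders, a symmetric channel to Eve, and fractions $\tau<1-C/R$. Messages of $m$ bits can wholly replace the dummy bits exactly when $\tau<1-2^{-m}$. From that point on, strong secrecy takes $\omega(\log n)$ dummy bits. With at most $\log_2n-\omega(1)$ of them, we found the exact limit of the least leakage outside a countable set of $\tau$.

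Our codes are obtained by random selection and are not explicit. We have not determined the leakage at the exceptional values of $\tau$, a closed form of $\Lambda$ on its whole domain, or the exact constant in part 3 of Theorem \ref{th:exact} for $c\geq2$. Asymmetric and nonbinary channels to Eve also remain open.

\end{document}
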